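# A Data-Rate Theorem for Quantum Encrypted Control with Imperfect Pure Entanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum encrypted control protects a feedback loop with entangled states shared by the sensor and the actuator. This paper determines which plants can be stabilized in this way when those states are pure but not maximally entangled. We consider controllable linear plants with bounded disturbances, classical digital ciphertexts, and a passive eavesdropper who must learn nothing about the state and input trajectories. Apart from boundary cases, mean-square stabilization with perfect secrecy is possible exactly when, for every $k\ge2$, the $k$ largest unstable exponents sum to less than the Rényi entanglement entropy of order $k/(k-2)$. The converse allows arbitrary local quantum operations, unlimited public bandwidth, and signalling through the plant. When a total leakage $\varepsilon$ is tolerated, the threshold rises to the von Neumann entropy. Between the two thresholds the optimal control cost is $\varepsilon^{-\nu+o(1)}$, and we compute $\nu$ exactly. We also find the perfect-secrecy threshold when the Schmidt bases of the source are unknown. The theorems are proved for every moment order.

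## 1 Introduction

Encrypted control aims to operate a networked feedback loop without disclosing its signals. Most designs rest on computational assumptions [2]. Ding, Wu and Zhao [3] proposed one-time pads supplied by quantum key distribution instead. Ren, Quevedo, Sukkarieh and Shi [1] distribute entangled pairs directly to the sensor and the actuator, so that the controller holds no key. They model an imperfect pair by an arbitrary pure two-qubit state and give a sufficient bound on the key error probability for mean-square stability.

That bound concerns one cipher, whose ciphertext $\exp(x_i/\beta_i)$ reveals, for example, whether $x_i=0$. It leaves open what imperfect pairs can achieve under the best scheme when nothing may leak.

Three lines of earlier work bear on this question. Data-rate theorems describe the communication needed for stabilization over noiseless [4, 5], noisy [6] and random-rate [7] links, without secrecy. Results on secure estimation [8, 9] use a channel advantage to make the eavesdropper's error diverge, which is weaker than independence. In entanglement concentration, the yield is the von Neumann entropy if rare failures are accepted [10] and the min-entropy if they are not [11]. The closest quantum result, due to Hayashi et al. [12], interpolates between these two yields for a single block.

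In general, neither yield is the threshold for perfectly secret control. A loop can absorb a rare shortage of key by letting its state grow, provided that the ciphertext does not betray the event. Moreover, a general scheme need not distill a key at all, and the actuator can signal to the sensor by moving the plant.

Our contributions are as follows.

- **(i)** For a known pure source, we give finitely many Rényi entropy inequalities that are sufficient and, up to equality, necessary for perfectly secret moment stabilization (Theorem 1).
- **(ii)** For the same sources, we determine the exact power law relating the optimal cost to the security parameter (Theorem 2).
- **(iii)** We determine, again up to equality, the threshold for schemes that are perfectly secret for every pure source and do not know the Schmidt bases (Theorem 3).

The constructions use ideas from randomness extraction [14], the interval algorithm [15] and universal entanglement concentration [13]. The converse compares the source with a product state, a device familiar from bounds on private communication [17].

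Section 2 defines the problem. Sections 3 and 4 state the main results, and Section 5 gives a scheme attaining them. Section 6 treats unknown quantum errors, Section 7 gives examples, and Section 8 concludes. The longer proofs are in the Appendices.

**Notations.** Logarithms are to base 2, $(z)_+=\max\{z,0\}$, and $\|\cdot\|$ is the Euclidean norm. We write $H$ for Shannon entropy, $D$ for relative entropy and $\mathrm{TV}$ for total variation distance. The Rényi entropy is $H_\alpha(p)=\frac1{1-\alpha}\log\sum_ip_i^\alpha$, with $H_\infty(p)=-\log\max_ip_i$.

## 2 Preliminaries and Problem Definition

### 2.1 Networked System with Entangled Sensor and Actuator

The plant is
$$
x(t+1)=Ax(t)+Bu(t)+\xi(t),\qquad x(t)\in\mathbb R^n,
$$
with $(A,B)$ controllable. A *scenario* is a deterministic choice of $x(0),\xi(0),\xi(1),\dots$, all of norm at most one.

**Assumption 1 (Pure source).** At each time step, the sensor and the actuator receive the two halves of a fresh copy of
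$$
|\psi\rangle=\sum_{i=1}^d\sqrt{p_i}\,|i\rangle|i\rangle,\qquad p_1\ge\dots\ge p_d>0 .
$$
They share no other secret.

Every finite-dimensional bipartite pure state has this form in its Schmidt bases. The error model of [1] is the case where $|\psi\rangle$ consists of $w_{\rm q}$ copies of a two-qubit state.

A *scheme* operates as follows at time $t$.

1. The sensor observes $x(t)$. It applies any local quantum instrument, chosen from its observations and past outcomes, and sends a public ciphertext $c(t)$.
2. The actuator applies any local quantum instrument, chosen from $c(0),\dots,c(t)$ and its past outcomes, and produces $u(t)$.

Both may use private randomness and unlimited classical and quantum memory. The values $c(t)$ and $u(t)$ lie in countable sets, and there is no bandwidth limit. Any computation by a keyless controller between them can be moved to the actuator, so our converses cover such controllers. In our constructions the controller only relays the ciphertext. Until Section 6, the scheme may depend on $\psi$.

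### 2.2 Secrecy and Control Cost

For a horizon $T$, let $c=(c(t))_{t<T}$ and $u=(u(t))_{t<T}$, and let $\tau=(x(0),\dots,x(T),u)$ be the trajectory.

**Definition 1.** A scheme is *$\varepsilon$-secret* if for every $T$ there is a distribution $\mu$ such that, in every scenario,
$$
\mathrm{TV}\big(P_{\tau,c},\,P_\tau\otimes\mu\big)\le\varepsilon .
$$
It is *perfectly secret* if this holds with $\varepsilon=0$.

Thus $\varepsilon$ bounds the leakage over the whole lifetime of the loop. States and inputs are protected jointly, as inputs and outputs are in secure channel synthesis [16].

Fix a moment order $\eta>0$. The *cost* of a scheme is $J=\sup\mathsf E\|x(t)\|^\eta$, taken over all times and scenarios. Let $J^*(\varepsilon)\in[1,\infty]$ be the infimum of $J$ over $\varepsilon$-secret schemes.

### 2.3 Growth Rates and Entropies

Order the eigenvalues of $A$ so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. Put $h_i=(\log|\lambda_i|)_+$ for $i\le n$ and $h_i=0$ for $i>n$. For real $\kappa\geq0$, define
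$$
\varphi(\kappa)=\sum_{i\le\lfloor\kappa\rfloor}h_i+(\kappa-\lfloor\kappa\rfloor)\,h_{\lfloor\kappa\rfloor+1},
$$
and let $\mathcal K=\{1,\dots,n\}\cup\{\eta\}$. For $s>0$, define
$$
G(s)=\min_q\big[H(q)+sD(q\|p)\big]=
\begin{cases}
H_{s/(s-1)}(p),&s>1,\\
sH_\infty(p),&s\le1.
\end{cases}\tag{1}
$$
For $s>1$ and $\alpha=s/(s-1)$, the bracket equals $H_\alpha(p)+(s-1)D(q\|p^{(\alpha)})$, where $p^{(\alpha)}_i\propto p_i^\alpha$. For $s\le1$, it is at least $-s\sum_iq_i\log p_i\ge sH_\infty(p)$, with equality at a point mass. This proves (1).

On $[1,\infty)$, the function $G$ is continuous and tends to $H(p)$, the von Neumann entropy of either half of $\psi$. It is constant there if $p$ is uniform and strictly increasing otherwise.

We use the standard facts on types [12, Section 3]. There are at most $(N+1)^d$ types of length $N$. A string of type $q$ has probability $2^{-N(H(q)+D(q\|p))}$. There are at most $2^{NH(q)}$ such strings, and their total probability lies between $(N+1)^{-d}2^{-ND(q\|p)}$ and $2^{-ND(q\|p)}$.

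## 3 Stability under Perfect Secrecy

**Theorem 1.** *Suppose Assumption 1 holds. If*
$$
\varphi(\kappa)<H_{\kappa/(\kappa-\eta)}(p)\qquad\text{for all }\kappa\in\mathcal K\text{ with }\kappa\ge\eta,\tag{2}
$$
*where the order is $\infty$ at $\kappa=\eta$, then $J^*(0)<\infty$. If one of these inequalities is strictly reversed, then $J^*(0)=\infty$.*

For mean-square stability, (2) reads
$$
h_1+\dots+h_k<H_{k/(k-2)}(p),\qquad k=2,\dots,\max\{n,2\}.
$$
The two fastest modes must fit under $H_\infty$, the three fastest under $H_3$, the four fastest under $H_2$, and so on. For $w_{\rm q}$ perfect Bell pairs, all these entropies equal $w_{\rm q}$, and (2) becomes the usual data-rate condition.

For $w_{\rm q}$ copies of $\sum_{i,j}\psi_{ij}|i\rangle|j\rangle$ on two qubits, each entropy is $w_{\rm q}$ times that of the distribution
$$
\tfrac12\Big(1\pm\sqrt{1-4|\psi_{00}\psi_{11}-\psi_{01}\psi_{10}|^2}\Big).
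$$
The key error probability $|\psi_{01}|^2+|\psi_{10}|^2$ used in [1] therefore does not determine the limit. The state $\frac12(|00\rangle+|01\rangle+|10\rangle-|11\rangle)$ has error probability $1/2$ and is as useful as a Bell pair. The state $|00\rangle$ has no key errors and cannot secretly stabilize any plant with $h_1>0$.

## 4 Secrecy vs Control Cost Trade-off

In practice a small leakage is accepted. The next theorem shows that (2) remains a sharp boundary in that case. For $v\ge0$, set
$$
s_\kappa(v)=\max\{1,\kappa/\eta\}+v\kappa/\eta .
$$

**Theorem 2.** *Suppose Assumption 1 holds.*

*(i) If $\varphi(n)<H(p)$, then $J^*(\varepsilon)<\infty$ for every $\varepsilon>0$, and*
$$
\lim_{\varepsilon\to0}\frac{\log J^*(\varepsilon)}{\log(1/\varepsilon)}
=\nu:=\min\big\{v\ge0:\ \varphi(\kappa)\le G(s_\kappa(v))\text{ for all }\kappa\in\mathcal K\big\}.
$$

*(ii) If $\varphi(n)>H(p)$, then $J^*(\varepsilon)=\infty$ for every $\varepsilon<1$.*

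In case (i), $\nu$ is positive exactly when some inequality in (2) is strictly reversed. For a scalar plant with $\eta=2$ and $H_\infty(p)<\log|\lambda_1|<H(p)$, the theorem gives
$$
J^*(\varepsilon)=\varepsilon^{-2/(\alpha-1)+o(1)},\qquad\text{where }H_\alpha(p)=\log|\lambda_1|.\tag{3}
$$

Theorems 1 and 2(i) follow from two matching bounds, both under Assumption 1.

**Proposition 1.** *Let $v\ge0$ satisfy $\varphi(\kappa)<G(s_\kappa(v))$ for all $\kappa\in\mathcal K$. Then there is a constant $C$ with $J^*(\varepsilon)\le C\varepsilon^{-v}$ for all $\varepsilon\in(0,1]$. If $v=0$, then also $J^*(0)\le C$.*

**Proposition 2.** *Let $v\ge0$ satisfy $\varphi(\kappa)>G(s_\kappa(v))$ for some $\kappa\in\mathcal K$. Then $\varepsilon^vJ^*(\varepsilon)\to\infty$ as $\varepsilon\to0$.*

Proposition 1 is proved in Appendix A. Proposition 2 and Theorem 2(ii) are proved in Appendix B.

*Proof of Theorems 1 and 2(i).* Condition (2) gives $\varphi(\kappa)\le\varphi(\eta)<G(1)$ for $\kappa<\eta$, so Proposition 1 applies with $v=0$. If an inequality is strictly reversed, Proposition 2 gives $J^*(0)\ge J^*(\varepsilon)\to\infty$.

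If $\varphi(n)<H(p)$, the properties of $G$ show that $\nu$ is finite and that Proposition 1 applies to every $v>\nu$. Proposition 2 applies to every $v\in[0,\nu)$. Together with $J^*\ge1$, this gives the limit. $\square$

## 5 An Algorithmic Realization

Fix $v$ as in Proposition 1. Then $G(1)>0$, since otherwise $G\equiv0$. Define the positive constants
$$
\beta=\min\Big\{G(1),\ \min_{\kappa\in\mathcal K}\big[G(s_\kappa(v))-\varphi(\kappa)\big]\Big\},\qquad
\gamma=\frac{\beta}{2+n+n(v+2)/\eta}.
$$

### 5.1 Splitting the Key Randomness

Let $\ell(g)=\sum_{i=1}^n(h_i-g)_+$. This is the bit rate needed to hold the growth exponent of the state down to $g\ge0$.

Put $g_*=h_{\lfloor\eta\rfloor+1}$. For a distribution $q$ with $D=D(q\|p)$, let $g(q)$ be the point of $[vD/\eta,(v+1)D/\eta]$ nearest to $g_*$, and let
$$
\delta(q)=\eta g(q)-vD=\min\{D,(\eta g_*-vD)_+\}.
$$

A measured string of type $q$ carries $H(q)+D$ bits of surprisal per symbol. We let about $\delta(q)$ of these influence the trajectory and use the remainder for encryption. The next two lemmas show that the remainder suffices and that the split can be made.

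**Lemma 1.** *For every $q$, $\ H(q)+D(q\|p)-\delta(q)\ge\ell(g(q))+\beta$.*

**Lemma 2.** *For all large $N$, the set $\{1,\dots,d\}^N$ can be partitioned into at most $(N+1)^d$ classes so that*
$$
\big|-\log p^N(\Gamma)-N\delta(q)\big|\le\gamma N
$$
*whenever the class $\Gamma$ contains a string of type $q$.*

### 5.2 The Scheme

Use real Jordan coordinates, ordered so that coordinate $i$ has exponent $h_i$, and put $a_i=\lfloor N(h_i+\gamma)\rfloor$. Choose $N\ge n$ large enough that:

- Lemma 2 applies and $2(N+1)^d\le2^{\gamma N}$. In particular, $\gamma N\ge1$ and $a_i\ge1$.
- The $N$th power of the Jordan block containing coordinate $i$ has $\infty$-norm at most $2^{a_i-1}$.

Let $\rho$ bound every coordinate of $x(0)$ and of the effect of $N$ consecutive disturbances. None of these choices depends on $\varepsilon$. Put $b=\log(1/\varepsilon)$, and read $vb$ as $0$ when $v=0$.

**Scheme.** Both parties start with $W_0=0$, $r_{i,0}=0$, $\hat x_0=0$ and the interval $I=[0,1)$. The input is zero before time $N$. At each time $jN$, $j\ge1$, they proceed as follows.

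1. **Measurement.** Both measure the copies received at times $(j-1)N,\dots,jN-1$ in the Schmidt bases. They obtain the same string $X_j$, whose class is $\Gamma_j$. Put $\Lambda_j=-\log p^N(\Gamma_j)$.

2. **Range update.** Both compute
$$
W_j=(W_{j-1}+\Lambda_j-\gamma N)_+,\qquad \bar r_j=\Big\lceil\frac{vb+W_j}{\eta}\Big\rceil,\qquad r_{i,j}=\min\{r_{i,j-1}+a_i,\ \bar r_j\}.
$$

3. **Quantization.** The sensor quantizes $x_i(jN)$ uniformly over the range $\pm\rho2^{r_{i,j-1}+a_i}$, using $r_{i,j-1}+a_i-r_{i,j}$ bits. Let $m_j$ be the resulting message, $L_j$ its total length, and $\hat x_j$ the centre of the selected cell.

4. **Pad generation.** Both cut $I$ into consecutive half-open intervals of relative lengths $p^N(y\mid\Gamma_j)$, $y\in\Gamma_j$, and replace $I$ by the one belonging to $X_j$. The sensor privately draws $U$ uniformly from $I$ and writes
$$
Z_j=\lfloor2^{L_j+1}U\rfloor=2K_j+e_j,\qquad e_j\in\{0,1\}.
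$$

5. **Encryption.** The sensor sends $e_j$ and $m_j\oplus K_j$. The latter is extended by fresh private random bits to the fixed length $\bar L=\sum_ia_i+n\lceil\gamma N/\eta\rceil$. If $|I|>2^{-L_j-1}$, an event we call a *shortage*, the sensor also appends $Z_j$ in the clear.

6. **Decryption.** Without a shortage, $I$ allows at most two consecutive values of $Z_j$, and $e_j$ identifies the right one. The actuator therefore always recovers $Z_j$ and $m_j$. Both parties replace $I$ by $(2^{L_j+1}I-Z_j)\cap[0,1)$.

7. **Actuation.** Over the next $N$ steps, the actuator applies inputs, linear in $\hat x_j$, that would steer $\hat x_j$ to the origin.

The trajectory depends on the measurements only through their classes, while the pads are exactly uniform given the classes. The headroom $vb/\eta$ in step 2 lets unused key accumulate, so that a shortage ever occurs with probability at most $\varepsilon$.

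## 6 Stability under Unknown Quantum Error

The scheme above must know $\psi$. Call a scheme *universally secret* if it is perfectly secret for every pure state of $\mathbb C^d\otimes\mathbb C^d$ used as the source.

**Theorem 3.** *Fix $p$ as in Assumption 1. If*
$$
\varphi(k)<G(k/\eta),\qquad k=1,\dots,n,\tag{4}
$$
*then some universally secret scheme has uniformly bounded cost over all pure sources whose Schmidt spectrum lies in a neighbourhood of $p$, whatever their Schmidt bases. If one of these inequalities is strictly reversed, then no universally secret scheme has uniformly bounded cost over the sources with spectrum $p$.*

In mean square, (4) adds just one condition to (2), namely $2h_1<H_\infty(p)$. Universality thus halves the admissible exponent of a scalar plant. It leaves the threshold unchanged when $h_1=h_2$, for example when the dominant eigenvalues are a complex pair.

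For qubit pairs, purity is necessary for perfect secrecy if the eavesdropper holds the environment of the source.

**Proposition 3.** *Suppose each step supplies finitely many independent qubit pairs, all in the same state of rank at least two, and the eavesdropper holds their purifications. Require Definition 1 with $\varepsilon=0$, with the outcome of any measurement of hers appended to $c$. If $h_1>0$, every such scheme has infinite cost.*

Both results are proved in Appendix C.

## 7 Numerical Examples

Take $\eta=2$ and one pair per step with $p=(0.9,0.1)$. For $A=\lambda I_n$, Theorem 1 gives the following limits on the total instability $n\log|\lambda|$ under perfect secrecy.

| $n$ | 1 | 2 | 3 | 4 | 6 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Rényi order | $\infty$ | $\infty$ | 3 | 2 | 3/2 | 1 |
| Limit (bits per step) | 0.152 | 0.152 | 0.227 | 0.286 | 0.351 | 0.469 |

For a scalar plant, the three theorems give four regimes, with endpoints rounded.

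| Modulus of $\lambda$ | Behaviour |
|---|---|
| below 1.054 | Perfectly secret stabilization is possible without knowing the Schmidt bases. |
| 1.054 to 1.111 | Perfectly secret stabilization is possible with a known source. |
| 1.111 to 1.384 | The optimal cost grows as a positive power of $1/\varepsilon$. |
| above 1.384 | The cost is infinite for every $\varepsilon<1$. |

For instance, $\lambda=1/0.82$ gives $\alpha=2$ in (3), so $J^*(\varepsilon)=\varepsilon^{-2+o(1)}$.

## 8 Conclusions

For pure sources, the limits of quantum encrypted control are set by the Rényi entropies of the Schmidt spectrum, with the order determined by the number of modes involved. The same entropies give the exact exponent of the cost of security beyond the perfect-secrecy threshold.

The scheme of Section 5 uses only Schmidt-basis outcomes. Theorems 1 and 2 therefore also hold for identical classical keys with law $p$, and quantum memory improves neither the threshold nor the exponent.

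We have not decided finiteness of the cost exactly at the thresholds. The cost exponent for mixed sources, active attacks, and realizations with bounded memory also remain open.

## Appendix A. Proof for Proposition 1

**Proof of Lemma 1.** Write $H,D,g,\delta$ for the values at $q$. Let $k$ be the number of indices with $h_i>g$, so that $\ell(g)=\varphi(k)-kg$. By (1),
$$
H+s_\kappa(v)D\ge\varphi(\kappa)+\beta,\qquad\kappa\in\mathcal K.\tag{5}
$$

- If $g<g_*$, then $\delta=D$, $g=(v+1)D/\eta$ and $\eta<k\le n$. Hence $s_k(v)D=kg$, and (5) gives $H\ge\ell(g)+\beta$.
- If $g=g_*$, then $\ell(g)=\varphi(\eta)-\eta g_*$, so $\ell(g)+\delta=\varphi(\eta)-vD$. Apply (5) with $s_\eta(v)=1+v$.
- If $g>g_*$, then $\delta=0$, $g=vD/\eta$ and $k\le\eta$. For $k\ge1$, apply (5) with $s_k(v)D=D+kg$. For $k=0$, use $H+D\ge G(1)\ge\beta$. $\square$

**Proof of Lemma 2.** For any $q$, some $q'$ on the segment from $p$ to $q$ has $D(q'\|p)=\delta(q)$. The formula for $\delta$ then gives $\delta(q')=\delta(q)$. By uniform continuity, for large $N$ every $q$ therefore admits a type $\hat q$ for which both $D(\hat q\|p)$ and $\delta(\hat q)$ are within $\gamma/8$ of $\delta(q)$.

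Call a type an *anchor* if its values of $D(\cdot\|p)$ and $\delta$ differ by at most $\gamma/4$. Each $\hat q$ above is an anchor. Assign every anchor to itself and every other type $q$ to such a $\hat q$. A class consists of all strings whose types are assigned to one anchor.

Each type $q$ in the class $\Gamma$ of the anchor $\hat q$ satisfies $|\delta(q)-D(\hat q\|p)|\le\gamma/4$. Since $\Gamma$ contains all strings of type $\hat q$, and $D(q\|p)\ge\delta(q)$,
$$
(N+1)^{-d}2^{-ND(\hat q\|p)}\le p^N(\Gamma)\le(N+1)^d2^{-N(D(\hat q\|p)-\gamma/4)}.
$$
The claim follows once $d\log(N+1)\le\gamma N/2$. $\square$

We now analyze the scheme. Write $H_j,D_j,g_j,\delta_j$ for the values at the type of $X_j$, and put $\bar r_0=\lceil vb/\eta\rceil$.

**Step 1: The cost.** We have $0\le r_{i,j}\le\bar r_j$ and $\bar r_{j-1}-\bar r_j\le\lceil\gamma N/\eta\rceil$. Hence $L_j\le\bar L$.

Suppose $|x_i(jN)-\hat x_{j,i}|\le\rho2^{r_{i,j}}$ for all $i$, as holds for $j=0$. The state $x((j+1)N)$ equals $A^N(x(jN)-\hat x_j)$ plus the effect of the disturbances. Coordinates in one Jordan block share the same $r_{i,j}$, so
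$$
|x_i((j+1)N)|\le\rho2^{r_{i,j}+a_i-1}+\rho\le\rho2^{r_{i,j}+a_i}.
$$
The quantizer thus does not overflow, and the error bound holds at $j+1$.

The state is bounded before time $N$. For $j\ge1$ and $jN\le t<(j+1)N$, it satisfies $\|x(t)\|\le C_12^{\bar r_{j-1}}$, with $C_1$ independent of $\varepsilon$.

The expectation $\mathsf E\,2^{\Lambda_j}$ equals the number of classes, which is at most $2^{\gamma N}/2$. By independence, $\mathsf E\,2^{W_j}\le1+\frac12\mathsf E\,2^{W_{j-1}}$, so $\mathsf E\,2^{W_j}\le2$. The cost is therefore at most $C2^{vb}$.

**Step 2: The pads are exactly uniform.** Condition on the whole class sequence. The $L_j$ become constants, and the $X_j$ are independent with laws $p^N(\cdot\mid\Gamma_j)$.

We prove by induction that, after $j$ blocks, a point drawn uniformly from the current interval is uniform on $[0,1)$ and independent of $Z_1,\dots,Z_j$. This is clear for $j=0$.

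In block $j$, the string $X_j$ selects each subinterval with probability proportional to its length. Given the earlier $X$'s and $Z$'s, the point $U$ is thus uniform on the previous interval. By the induction hypothesis, $U$ is uniform on $[0,1)$ and independent of $Z_1,\dots,Z_{j-1}$. The integer part $Z_j$ and the fractional part of $2^{L_j+1}U$ are then uniform, and independent of each other and of the earlier $Z$'s. Given all $X$'s and $Z$'s up to block $j$, that fractional part is uniform on the new interval. This completes the induction.

In particular, given the classes, the bits of $K_1,e_1,K_2,e_2,\dots$ are independent and fair.

**Step 3: Shortages are rare.** If $v>0$, let $\mathcal G$ be the event that
$$
N\sum_{l\le j}D_l\le b+\gamma Nj\qquad\text{for all }j\ge1.
$$
Since $\mathsf E\,2^{ND_l}\le(N+1)^d\le2^{\gamma N}/2$, Markov's inequality gives $\mathbb P(\mathcal G^c)\le\sum_{j\ge1}2^{-b-j}=\varepsilon$. If $v=0$, let $\mathcal G$ be the sure event.

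On $\mathcal G$, Lemma 2 and the bound $W_j\ge\sum_{l\le j}(\Lambda_l-\gamma N)$ give
$$
\eta\bar r_j\ge N\sum_{l\le j}\big[v(D_l-\gamma)+\delta_l-2\gamma\big]=N\sum_{l\le j}\big[\eta g_l-(v+2)\gamma\big].
$$
The number of bits spent on coordinate $i$ in the first $j$ blocks is
$$
ja_i-r_{i,j}=\max_{j'\le j}\,(j'a_i-\bar r_{j'})_+\le N\sum_{l\le j}\Big[(h_i-g_l)_++\gamma+\frac{(v+2)\gamma}{\eta}\Big].
$$
Sum over $i$, and use $\gamma N\ge1$, the definition of $\gamma$, and Lemmas 1 and 2:
$$
\sum_{l\le j}(L_l+1)\le N\sum_{l\le j}\big[\ell(g_l)+\beta-\gamma\big]
\le\sum_{l\le j}\big[N(H_l+D_l)-\Lambda_l\big]
=-\sum_{l\le j}\log p^N(X_l\mid\Gamma_l).
$$
At the encryption step of block $j$, it follows that
$$
|I|\le\prod_{l\le j}p^N(X_l\mid\Gamma_l)\prod_{l<j}2^{L_l+1}\le2^{-L_j-1}.
$$
No shortage ever occurs on $\mathcal G$.

**Step 4: Secrecy.** Decryption is always correct, so the trajectory and the messages are functions of the scenario and the classes. Let $c^\circ$ be the ciphertext with all appended values $Z_j$ deleted. By Step 2, given the classes, $c^\circ$ consists of independent fair bits in a fixed format. It is therefore independent of the trajectory, with a law that does not depend on the scenario.

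Since $c=c^\circ$ on $\mathcal G$, the scheme is $\varepsilon$-secret. It is perfectly secret if $v=0$. $\square$

## Appendix B. Proofs for Proposition 2 and Theorem 2(ii)

Fix a scheme and a horizon $T$. Consider only scenarios with $\xi\equiv0$ and $x(0)=\theta$. The trajectory is then determined by $(\theta,u)$. In particular, $x(T)=A^T\theta+y(u)$ for a linear map $y$, where $A^T$ denotes the $T$th power.

### B.1 A Closed-Loop Inequality

For fixed $\theta$ and $u$, the sensor sees a fixed sequence of states. Its instruments compose to a measurement $\{S^\theta_{c,u}\}_c$ on its $T$ halves. Likewise, for fixed $c$, the actuator's instruments compose to a measurement $\{R_{c,u}\}_u$ that does not depend on $\theta$. These positive operators satisfy
$$
\sum_cS^\theta_{c,u}=\mathbb 1\ \text{ for each }u,\qquad\sum_uR_{c,u}=\mathbb 1\ \text{ for each }c.
$$
The closed-loop record $(c,u)$ is produced by composing the same local maps. If the $T$ copies are replaced by any joint pure state $\Phi$, the record therefore has law
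$$
Q_\theta(c,u)=\langle\Phi|S^\theta_{c,u}\otimes R_{c,u}|\Phi\rangle .
$$
Signalling through the plant is included, because $S^\theta_{c,u}$ may depend on $u$.

**Lemma 3.** *Let $\Phi$ have Schmidt rank $M$, and let $\mu$ be any distribution of $c$. There is a distribution $\pi$ of $u$, not depending on $\theta$, such that*
$$
\sum_c\sqrt{\mu(c)Q_\theta(c,u)}\le\sqrt{M\pi(u)}\qquad\text{for all }\theta,u.
$$

*Proof.* Write $\Phi=\sum_{i\le M}\sqrt{\omega_i}\,|i\rangle|i\rangle$ in its own Schmidt bases, and set
$$
f_S(c,u)=\sum_i\omega_i\langle i|S^\theta_{c,u}|i\rangle,\qquad f_R(c,u)=\frac1M\sum_i\langle i|R_{c,u}|i\rangle .
$$
Then $\sum_cf_S=1$ and $\sum_uf_R=1$. Omitting indices on $S$ and $R$, the triangle and Cauchy–Schwarz inequalities give
$$
Q_\theta(c,u)\le\Big(\sum_i\sqrt{\omega_i}\,\big\|S^{1/2}|i\rangle\big\|\,\big\|R^{1/2}|i\rangle\big\|\Big)^2\le Mf_S(c,u)f_R(c,u).
$$
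Take $\pi(u)=\sum_c\mu(c)f_R(c,u)$ and apply Cauchy–Schwarz to the sum over $c$. $\square$

Now let the scheme be $\varepsilon$-secret with cost $J$, and take $\mu$ from Definition 1. Let $P_\theta(c,u)$ be the true law of the record, and put $\bar P_\theta(c,u)=P_\theta(u)\mu(c)$. For a set $E$ of input sequences, Lemma 3 and Cauchy–Schwarz yield
$$
\sum_{u\in E}\sum_c\sqrt{\bar P_\theta Q_\theta}\le\sqrt{P_\theta(E)\min\{1,M\pi(E)\}}.\tag{6}
$$
Let $F_\theta$ denote the left side when $E$ contains all input sequences.

The operators $S^\theta_{c,u}\otimes R_{c,u}$ sum to the identity. Cauchy–Schwarz and secrecy give, respectively,
$$
\sum_{c,u}\sqrt{P_\theta Q_\theta}\ge|\langle\Phi|\psi^{\otimes T}\rangle|,\qquad
\big\|\sqrt{P_\theta}-\sqrt{\bar P_\theta}\big\|_2\le\sqrt{2\varepsilon}.\tag{7}
$$
Consequently,
$$
F_\theta\ge|\langle\Phi|\psi^{\otimes T}\rangle|-\sqrt{2\varepsilon}.\tag{8}
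$$

### B.2 A Volume Bound

Let $\theta$ be uniform on the unit ball. There is a constant $C_n\geq1$ such that, for every $y\in\mathbb R^n$, $r\ge1$ and $\kappa\ge0$,
$$
\mathbb P\big(\|A^T\theta+y\|\le r\big)\le C_nr^\kappa2^{-T\varphi(\kappa)}.\tag{9}
$$
To see this, first let $\kappa=k$ be a positive integer with $h_k>0$. In the right singular basis of $A^T$, the event confines the first $k$ coordinates of $\theta$ to intervals of lengths $2r/\sigma_1,\dots,2r/\sigma_k$. Weyl's inequality for the singular values gives $\sigma_1\cdots\sigma_k\ge2^{T\varphi(k)}$, which proves (9).

The case $k=0$ is trivial, and the remaining integers follow because $r\ge1$. For other $\kappa$, take a weighted geometric mean of the bounds at the neighbouring integers.

### B.3 Proof for Proposition 2

Let $q$ attain the minimum defining $G(s_\kappa(v))$. Write $H=H(q)$, $D=D(q\|p)$ and $s=\max\{1,\kappa/\eta\}$. The hypothesis says that $\varphi(\kappa)>H+(s+v\kappa/\eta)D$. Choose $\zeta>0$ so small that $\chi=v(D+\zeta)+\zeta$ satisfies
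$$
\varphi(\kappa)-H-\kappa\chi/\eta>sD.\tag{10}
$$

Put $T=\lfloor\log(1/\varepsilon)/(D+\zeta)\rfloor$. We show that for small $\varepsilon$, no $\varepsilon$-secret scheme has $J\le2^{T\chi}$. This suffices, since then $\varepsilon^vJ^*(\varepsilon)\ge2^{T\zeta-v(D+\zeta)}\to\infty$.

Suppose such a scheme exists. Choose types $q_T\to q$ of length $T$, and let $\Phi$ be the normalized projection of $\psi^{\otimes T}$ onto the strings of type $q_T$. Then
$$
M\le2^{T(H+o(1))},\qquad|\langle\Phi|\psi^{\otimes T}\rangle|=2^{-T(D+o(1))/2}.
$$
Since $\varepsilon\le2^{-T(D+\zeta)}$, inequality (8) gives, uniformly in $\theta$ and in the scheme,
$$
F_\theta\ge2^{-T(D+o(1))/2}.\tag{11}
$$

Partition the input sequences into the sets $E_0=\{\|x(T)\|\le1\}$ and $E_j=\{2^{j-1}<\|x(T)\|\le2^j\}$ for $j\ge1$, which depend on $\theta$. Put
$$
\mathsf a_j=J2^{-\eta(j-1)},\qquad\mathsf b_j=C_nM2^{\kappa j-T\varphi(\kappa)}.
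$$
By Markov's inequality and $J\ge1$, we have $P_\theta(E_j)\le\min\{1,\mathsf a_j\}$. Because $\pi$ does not depend on $\theta$, (9) shows that the average of $M\pi(E_j)$ over $\theta$ is at most $\mathsf b_j$. Apply (6) to each $E_j$, average over $\theta$, and use Jensen's inequality:
$$
\inf_\theta F_\theta\le\sum_{j\ge0}\sqrt{\min\{1,\mathsf a_j\}\min\{1,\mathsf b_j\}}.\tag{12}
$$

Both $\kappa/(\eta s)$ and $1/s$ lie in $(0,1]$. Hence every term in (12) is at most
$$
\big(\mathsf a_j^{\kappa/\eta}\mathsf b_j\big)^{1/(2s)}
=\big(2^\kappa C_nJ^{\kappa/\eta}M2^{-T\varphi(\kappa)}\big)^{1/(2s)}.
$$
By (10), this is at most $2^{-T(D+\zeta')/2}$ for some fixed $\zeta'>0$ and all large $T$. Use this bound for $j\le T^2$. The remaining terms sum to $O(\sqrt J\,2^{-\eta T^2/2})$. For large $T$, (12) therefore contradicts (11). $\square$

### B.4 Proof for Theorem 2(ii)

Suppose an $\varepsilon$-secret scheme has finite cost $J$. Choose $\zeta>0$ with $H(p)+\zeta<\varphi(n)$. Let $\Phi$ be the normalized projection of $\psi^{\otimes T}$ onto the strings of probability at least $2^{-T(H(p)+\zeta)}$. Then $M\le2^{T(H(p)+\zeta)}$, and $\langle\Phi|\psi^{\otimes T}\rangle\to1$ by the law of large numbers.

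The first inequality in (7) gives $\|\sqrt{P_\theta}-\sqrt{Q_\theta}\|_2\to0$ uniformly in $\theta$. Hence
$$
F_\theta\ge\sum_{c,u}\sqrt{\bar P_\theta P_\theta}-o(1)\ge1-\varepsilon-o(1).
$$
Apply (6) to the set $\{\|x(T)\|\le r\}$ and to its complement, and average using (9):
$$
1-\varepsilon-o(1)\le\sqrt{C_nMr^n2^{-T\varphi(n)}}+\sqrt{Jr^{-\eta}}.
$$
Letting $T\to\infty$ and then $r\to\infty$ gives $\varepsilon\ge1$. $\square$

## Appendix C. Proofs for Theorem 3 and Proposition 3

### C.1 Sufficiency of (4)

We use the following result of Hayashi and Matsumoto [13], with the probability bound in the form given in [18]. For every $N$ there are local measurements on $N$ copies, not depending on $\psi$, by which both parties obtain the same partition $Y$ of $N$ into at most $d$ parts and the same key. Given $Y$, the key is exactly uniform on a set of size $M_Y\le d^N$. Moreover,
$$
M_Y\ge2^{N(H(Y/N)-o(1))},\qquad\mathbb P(Y)\le2^{-N(D(Y/N\|p)-o(1))},
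$$
where the $o(1)$ terms depend only on $N$ and $d$.

Following Elias [14], split the key set into parts whose sizes are the powers of two in the binary expansion of $M_Y$. A key in a part of size $2^L$ yields $L$ shared bits, which are exactly uniform given $L$. For $s>0$,
$$
\mathsf E(2^{-sL}\mid Y)\le(1+\log M_Y)\,M_Y^{-\min\{s,1\}}.
$$
Summing over $Y$ and using (1) gives
$$
\mathsf E\,2^{-sL}\le2^{-N(sG(1/s)-o(1))}.\tag{13}
$$

Choose $\gamma>0$ with $\varphi(k)+k\gamma<G(k/\eta)$ for all $k\le n$. For large $N$, define $a_i$ and $\rho$ as in Section 5.2. If block $j$ yields $L_j$ bits, set
$$
z_j=\Big\lceil\max_{1\le k\le n}\frac{a_1+\dots+a_k-L_j}{k}\Big\rceil,\qquad r_j=(r_{j-1}+z_j)_+,\qquad r_0=0.
$$
Quantize coordinate $i$ over the range $\pm\rho2^{r_{j-1}+a_i}$ with $(a_i-z_j)_+$ bits, which uses at most $L_j$ bits in total. Encrypt with the shared bits, extend to a fixed length with private random bits, and actuate as before.

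For every pure source, the trajectory is a function of the scenario and $(L_j)$. Given $(L_j)$, the ciphertext consists of independent fair bits. The scheme is thus universally secret.

As in Step 1 of Appendix A, the quantization error in block $j$ is at most $\rho2^{r_j}$. By (13),
$$
\mathsf E\,2^{\eta z_j}\le2^\eta\sum_{k=1}^n2^{-\frac{\eta N}k\left(G(k/\eta)-\varphi(k)-k\gamma-o(1)\right)}<\tfrac12
$$
for large $N$. For fixed $N$, the left side is a continuous function of the spectrum alone, so the bound persists near $p$. There $\mathsf E\,2^{\eta r_j}\le2$ for all $j$, and the cost is uniformly bounded. $\square$

### C.2 Necessity of (4)

**Lemma 4.** *In the setting of Appendix B.1, suppose $\Phi$ is a product state and $Q_\theta(c,u)=Q_\theta(u)\mu(c)$ for all $\theta$. Then for some unit vector $\theta$, the expectation of $\|x(T)\|^\eta$ under $Q_\theta$ is at least $\frac12|\lambda_1|^{\eta T}$.*

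*Proof.* Lemma 3 with $M=1$ gives $Q_\theta(u)\le\pi(u)$. Both are distributions, so $u$ has law $\pi$ for every $\theta$. Take a unit vector $\theta$ with $\|A^T\theta\|\ge|\lambda_1|^T$. For each $u$, at least one of the vectors $\pm A^T\theta+y(u)$ has norm at least $|\lambda_1|^T$. One of $\pm\theta$ therefore satisfies the claim. $\square$

Suppose $\varphi(k)>G(k/\eta)$. If $k\ge\eta$, Theorem 1 applies. If $k<\eta$, then $kh_1\ge\varphi(k)>(k/\eta)H_\infty(p)$, so $p_1|\lambda_1|^\eta>1$.

In the latter case, consider the sources
$$
|\psi_z\rangle=\sqrt{p_1}\,|1\rangle|1\rangle+z\sum_{i\ge2}\sqrt{p_i}\,|i\rangle|i\rangle,\qquad|z|=1,
$$
which all have spectrum $p$. Let $\Phi=(|1\rangle|1\rangle)^{\otimes T}$. Averaging over $z$ removes the cross terms between different powers of $z$, so
$$
\mathsf E_z\,|\psi_z\rangle\langle\psi_z|^{\otimes T}\succeq p_1^T|\Phi\rangle\langle\Phi|.
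$$
A universally secret scheme is perfectly secret for the source $|1\rangle|1\rangle$, so Lemma 4 applies to $\Phi$. The supremum of the cost over $z$ is thus at least $\frac12(p_1|\lambda_1|^\eta)^T$ for every $T$, and is infinite. $\square$

### C.3 Proof for Proposition 3

A two-qubit vector is a product vector exactly when its coefficient matrix has zero determinant. A homogeneous quadratic in two complex variables has a nontrivial zero. Hence the support of any two-qubit state of rank at least two contains a product vector.

A measurement on a purifying system can prepare any vector in the support with positive probability [19]. The eavesdropper therefore has a measurement with an outcome $o$, of positive probability, that leaves all pairs of the first $T$ steps in a product state $\Phi$. Her measurement commutes with the parties' operations, so it may be performed first.

Perfect secrecy gives $Q_\theta(c,u)=P_\theta(c,u\mid o)=P_\theta(u)\mu(c\mid o)$, where $P_\theta(u)$ is the unconditional law of the inputs. Lemma 4 then yields $J\ge\frac12|\lambda_1|^{\eta T}$ for every $T$. $\square$
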